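# LIMIT DISTRIBUTIONS UNDER SHAPE RESTRICTIONS OF ANY ORDER, FOR GENERAL DRIFT AND GENERAL NOISE

Claude

*Autonomous unpublished manuscript*

The greatest convex minorant is the case $k=1$ of least squares under the restriction $f^{(k)}\ge0$. We extend the limit scheme of Anevski and Hössjer to every $k$, with no assumption on the law of the limiting noise beyond a growth condition. For sublinear noise the drift is arbitrary, and the approximation is uniform over the whole restricted class. For power drifts we give a necessary and sufficient condition for convergence. The results yield limit laws and convergence of moments for convex and $k$-convex least squares regression with long range dependent or infinite variance errors.

**1. Introduction.** Consider processes $x_n=x_{b,n}+v_n$ on a compact interval $J$, each the sum of a deterministic trend and a noise term. Call $f$ *$k$-convex* if the distribution $f^{(k)}$ is a nonnegative measure. We study, at an interior point $t_0$, the primitive $T_J^k(x_n)$ of

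$$\arg\min\Big\{\tfrac12\int_J f^2-\int_J f\,dx_n:\ f\ k\text{-convex}\Big\}.\tag{1}$$

A precise definition is given in Section 2. For $k=1$ this is the greatest convex minorant of $x_n$, and for $k=2$ it corresponds to convex least squares.

Anevski and Hössjer [1] treated $k=1$. Suppose that the trend, rescaled on a scale $d_n$, converges to $A|s|^p$ with $p>1$, and the rescaled noise to a process $\tilde v$. Under truncation and continuity conditions, their Theorems 1 and 2 give

$$d_n^{-p}(T^1_J(x_n)-x_n)(t_0)\xrightarrow{\mathcal L}T^1(y)(0),\qquad d_n^{1-p}(T^1_J(x_n)-x_{b,n})'(t_0)\xrightarrow{\mathcal L}T^1(y)'(0),\tag{2}$$

where $y(s)=A|s|^p+\tilde v(s)$ and $T^1$ is the minorant on $\mathbb R$. The strength of (2) is that $\tilde v$ need not be Brownian. The scheme does not reach convex least squares, for which [1] substitutes the minorant of a kernel estimate.

We improve (2) as follows, for every $k\ge1$.

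- If the noise is sublinear, *any* limiting drift is allowed, including kinks and flat pieces, and moments converge when those of the noise are bounded (Theorem 2).
- For continuous $\tilde v$ the drift need not converge. The worst approximation error over all drifts equals that of the noise, up to a factor depending only on $k$ (Theorem 3).
- For power drifts and noise of order $o(|s|^p)$, the truncation conditions are replaced by a necessary and sufficient one (Theorem 4). This theorem contains (2).
- For $k=1$, the continuity condition A6 of [1] is unnecessary whenever $\tilde v$ has stationary increments (Proposition 2).

The theory for $k=1$ goes back to Prakasa Rao [17], Brunk [5] and Wright [23]. After [1], the dependence conditions were relaxed by Zhao and Woodroofe [25] and by Dedecker, Merlevède and Peligrad [8]; see also [2]. Westling and Carone [22] gave a general scheme with Gaussian limits. For independent data, Cator [6] studied arbitrary monotone targets, and Mallick, Sarkar and Kuchibhotla [14] obtained limits with a general convex drift.

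For $k=2$ the limit law is due to Groeneboom, Jongbloed and Wellner [11, 12], with extensions to degenerate targets in [7, 10]. All of these assume independent data with Gaussian limiting noise. For $k\ge3$, Balabdaoui and Wellner [4] treated Brownian noise and polynomial drift, under a spline conjecture later disproved in [3]. We know of no earlier limit theorem for $k\ge2$ with non-Brownian noise such as fractional Brownian motion, Hermite processes or stable processes.

For $k\ge2$ there is no max–min formula. Its place is taken by a weighted Lipschitz inequality (Theorem 1), which we deduce from Shadrin's theorem on spline projections [18], in the form given by Passenbrunner and Shadrin [15]. The idea of combining piecewise linearity of a cone projection with bounds on spline projections is due to Wang and Shen [21] and Lebair and Shen [13], who bounded constrained B-spline coefficients. The unweighted part of Theorem 1 is a Marshall inequality; compare [9] for $k=2$. Our uniqueness proof localizes an energy argument from [11] by Caccioppoli's method, and Theorem 4 uses a blow-up argument of the kind found in Simon [19].

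Section 2 contains the general results. Section 3 applies them to regression, Section 4 computes rates, and Section 5 lists some limitations. Technical proofs are in the two appendices.

**2. Limit distributions.** Fix $k\ge1$. Unless otherwise stated, constants $C$ depend only on $k$. Let $\mathcal G(I)$ be the set of continuous functions $z$ on an interval $I$ for which $\mu_z=z^{(k+1)}$ is a nonnegative measure on the interior. The points of $\operatorname{supp}\mu_z$ are the *knots* of $z$, and $z^{(k)}$ is taken right continuous. Write

$$z^\circ=z-z(0),\qquad |z|_R=\sup_{|s|<R}|z(s)|,\qquad \|z\|=\sup_s\frac{|z(s)|}{1+|s|},$$

the last supremum being over the domain of $z$. The space $D(\mathbb R)$ of càdlàg functions has the Skorokhod $J_1$ topology. The space $C^{k-1}(\mathbb R)$ has the topology of locally uniform convergence of the derivatives of orders $0,\dots,k-1$.

DEFINITION 1. Let $x$ be càdlàg on an open interval $I$. A function $z\in\mathcal G(I)$ is a *fit* of $x$ if there is a *residual* $H\ge0$, vanishing at the knots of $z$, with

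$$H^{(k-1)}=(-1)^{k-1}(x-z).\tag{3}$$

For $k\ge2$, $H$ is continuous and (3) holds in distribution sense. For $k=1$, (3) means $H=x_*-z$, where $x_*(t)=\min(x(t),x(t-))$.

For $k=1$, a finite greatest convex minorant is a fit. Fits are preserved by rescaling, and by adding the same polynomial of degree at most $k$ to $x$ and $z$.

To make (1) precise, let $J=[a,b]$, and let $x$ be bounded on $J$ and càdlàg on $(a,b)$. Put $h_u(t)=(t-u)_+^{k-1}/(k-1)!$. A *$k$-convex spline* is a polynomial of degree less than $k$ plus a finite nonnegative combination of the $h_u$, $a<u<b$. For piecewise polynomial $f$, set

$$\int f\,dx=f(b)x(b)-f(a)x(a)-\int_{(a,b)}x\,df,\qquad Q_x(f)=\tfrac12\int f^2-\int f\,dx.$$

Let $f_{[j]}$ minimize $Q_x$ over the $k$-convex splines with knots in the $j$th dyadic partition of $J$. Define $T_J^k(x)$ as the uniform limit of $z_{[j]}(t)=x(a)+\int_a^tf_{[j]}$, when this limit exists. Let $D(J)$ denote the càdlàg functions on $J$ that are continuous at $b$.

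THEOREM 1. *$T_J^k(x)$ exists if $x\in D(J)$, and also if $Q_x$ is bounded below on the $k$-convex splines. It is a fit of $x$ on $(a,b)$. It equals $x$ if $x\in\mathcal G(J)$, and it is the greatest convex minorant if $k=1$ and $x\in D(J)$.*

*Whenever $\Delta=T_J^k(x+v)-T_J^k(x)$ is defined,*

$$\sup_J|\Delta|\le C\sup_J|v|,\tag{4}$$

*and, for all $t\in J$ and $\rho>0$,*

$$\sup_{s\in J}\frac{|\Delta(s)-\Delta(t)|}{\rho+|s-t|}\le C\sup_{s\in J}\frac{|v(s)|}{\rho+|s-t|}.\tag{5}$$

The proof is in Appendix A.

COROLLARY 1. *Let $I\supset[-1,1]$ be compact and $g\in\mathcal G(I)$. Put $z=T_I^k(g+v)$, $\bar z=T_I^k(g+\bar v)$ and $B=|g|_1+\|v\|+\|\bar v\|$. For $1\le j\le k$,*

$$|z^{(j)}(0)|\le CB,\qquad |z^{(j)}(0)-\bar z^{(j)}(0)|\le CB^{j/k}\|v-\bar v\|^{1-j/k}.\tag{6}$$

PROOF. By (5), $|z^\circ|_1+|\bar z^\circ|_1\le CB$ and $|z^\circ-\bar z^\circ|_1\le C\|v-\bar v\|$. By Lemma A.1, all derivatives of orders $1,\dots,k$ are bounded by $CB$ on $[-\frac12,\frac12]$. Apply the Landau–Kolmogorov inequality to $z^\circ-\bar z^\circ$ on that interval. □

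We next define the limit functionals. A *power drift* of degree $p>k$ is a function $g$ equal to $A_+s^p$ for $s\ge0$ and to $(-1)^{k+1}A_-|s|^p$ for $s<0$, where $A_\pm>0$. Write $v^c=v1_{[-c,c)}$. Growth conditions refer to $|s|\to\infty$.

PROPOSITION 1. (i) *If $g\in\mathcal G(\mathbb R)$, $v\in D(\mathbb R)$ and $v=o(|s|)$, then*

$$U(g,v)=\lim_{c\to\infty}\lim_{L\to\infty}T^k_{[-L,L]}(g+v^c)^\circ$$

*exists locally uniformly.*

(ii) *If $g$ is a power drift, $y\in D(\mathbb R)$ and $y-g=o(|s|^p)$, then $y$ has exactly one fit $T^k(y)$ on $\mathbb R$ with $T^k(y)-g=o(|s|^p)$. If $y-g=o(|s|)$, then $U(g,y-g)=T^k(y)^\circ$.*

For $k=1$, $T^1(y)$ is the greatest convex minorant. For Brownian motion $W$, $T^2(4s^3+W)$ is the derivative of the invelope of [11].

Now let $x_{b,n},v_n\in D(J)$. Choose $d_n\downarrow0$, $a_n>0$ and polynomials $l_n$ of degree at most $k$ with $l_n(t_0)=x_{b,n}(t_0)$. On $J_n=(J-t_0)/d_n$ put

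$$g_n(s)=\frac{(x_{b,n}-l_n)(t_0+sd_n)}{a_n},\qquad \tilde v_n(s)=\frac{v_n(t_0+sd_n)-v_n(t_0)}{a_n},$$

and extend these functions by constants to $\mathbb R$. Let $y_n=g_n+\tilde v_n$ and $z_n=T^k_{J_n}(y_n)$. Then

$$z_n(0)=\frac{(T_J^k(x_n)-x_n)(t_0)}{a_n},\qquad z_n^{(j)}(0)=\frac{d_n^j}{a_n}\,(T_J^k(x_n)-l_n)^{(j)}(t_0),\quad 1\le j\le k.$$

For $k=1$, $a_n=d_n^p$ and $l_n$ the tangent of $x_{b,n}$, these are the quantities in (2).

ASSUMPTION C1 (Noise). $\tilde v_n\xrightarrow{\mathcal L}\tilde v$ in $D(\mathbb R)$.

ASSUMPTION C2 (Trend). $x_{b,n}\in\mathcal G(J)$, and $g_n$ converges locally uniformly to some $g\in\mathcal G(\mathbb R)$.

ASSUMPTION C3 (Sublinear noise). For every $\varepsilon>0$,

$$\lim_{c\to\infty}\limsup_{n\to\infty}P\Big(\sup_{|s|\ge c}|\tilde v_n(s)|/|s|>\varepsilon\Big)=0.$$

THEOREM 2. *Under Assumptions C1–C3, with $z=U(g,\tilde v)$,*

$$(\tilde v_n,z_n^\circ)\xrightarrow{\mathcal L}(\tilde v,z)\quad\text{in }D(\mathbb R)\times C^{k-1}(\mathbb R).$$

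*The following hold jointly with this convergence.*

(a) *If $z^{(k)}$ is a.s. continuous at $0$, then $z_n^{(k)}(0)\xrightarrow{\mathcal L}z^{(k)}(0)$.*

(b) *If $z$ has a.s. at least $k$ knots, then $z_n(0)$ converges in law to the unique $c_0$ for which $z+c_0$ is a fit of $g+\tilde v$.*

*If also $\sup_nE\|\tilde v_n\|^q<\infty$, then the moments of order less than $q$ of $z_n^{(j)}(0)$ converge for $1\le j<k$, and for $j=k$ in case* (a).

PROOF. By C1, C3 and the portmanteau theorem, $\tilde v=o(|s|)$ a.s. Take versions with $\tilde v_n\to\tilde v$ a.s., and take $c$ such that $\tilde v$ is a.s. continuous at $\pm c$. By Lemma A.4,

$$T^k_{J_n}(g_n+\tilde v_n^c)^\circ\to U(g,\tilde v^c)\quad\text{a.s.}$$

By (5), the left side differs from $z_n^\circ$ in the norm $\|\cdot\|$ by at most $C\|\tilde v_n-\tilde v_n^c\|$. By C3 this tends to zero in probability, as $n\to\infty$ and then $c\to\infty$. The right side tends to $z$ as $c\to\infty$. Thus $z_n^\circ\to z$ locally uniformly, in probability.

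Along a.s. convergent subsequences, Lemma A.1 gives the convergence of the derivatives and Lemma A.2(b) gives that of $z_n(0)$. The first bound in (6) gives the uniform integrability needed for the moments. □

Assumption C2 can be removed if we approximate the law instead of passing to a limit. For a compact interval $I\ni0$ and $g\in\mathcal G(I)$, let $\mathcal E_g(v)=T_I^k(g+v)^\circ-g^\circ$ be the centered estimation error. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $(C(I),\|\cdot\|)$.

THEOREM 3. (a) *For continuous processes $V,\bar V$ on $I$ that vanish at $0$,*

$$d_{BL}(V,\bar V)\le\sup_{g\in\mathcal G(I)}d_{BL}\big(\mathcal E_g(V),\mathcal E_g(\bar V)\big)\le C\,d_{BL}(V,\bar V).$$

(b) *Suppose that C1 and C3 hold with $\tilde v$ continuous, and take $I=J_n$. There are versions of $\tilde v_n,\tilde v$ on one probability space such that*

$$\sup_{g\in\mathcal G(J_n)}\|\mathcal E_g(\tilde v_n)-\mathcal E_g(\tilde v)\|\xrightarrow{P}0.$$

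*For $1\le j<k$, the $j$th derivative of this difference at $0$ also tends to zero in probability, uniformly over $|g|_1\le K$, for each $K$.*

PROOF. (a) By (5), $\mathcal E_g$ is Lipschitz with constant $C$, which gives the upper bound. For the lower bound, take $g=\Lambda s^{k+1}$ and a continuous $v$ with $v(0)=0$. For any polynomial $\pi$ we have $g+\pi\in\mathcal G(I)$ once $\Lambda$ is large. Then (4) gives

$$\sup_I|T_I^k(g+v)-g-v|\le(C+1)\sup_I|v-\pi|.$$

Hence $\mathcal E_g(v)\to v$ as $\Lambda\to\infty$, and the lower bound follows.

(b) Take versions with $\tilde v_n\to\tilde v$ a.s. The convergence is locally uniform, so C3 gives $\|\tilde v_n-\tilde v\|\xrightarrow{P}0$. Apply (5) and (6). □

By part (a), an invariance principle for continuous noise in the norm $\|\cdot\|$ is necessary and sufficient for one that is uniform over the restricted class, and the two have the same rate.

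We now allow faster growth of the noise. In the next theorem $J$ may be any interval, $x_{b,n}$ need not belong to $\mathcal G(J)$, and $z_n$ may be *any* measurable fit of $y_n$ on the interior of $J_n$.

ASSUMPTION C4 (Consistency on a window). There are $L_n\to\infty$ with $(-L_n,L_n)\subset J_n$ such that, for every $\varepsilon>0$,

$$\lim_{\rho\to\infty}\limsup_{n\to\infty}P\Big(\sup_{\rho\le R\le L_n}R^{-p}|y_n-g|_R>\varepsilon\Big)=0,\qquad L_n^{-p}|z_n^\circ-g|_{L_n}\xrightarrow{P}0.\tag{7}$$

THEOREM 4. *Let $g$ be a power drift of degree $p$. Suppose $y_n\xrightarrow{\mathcal L}y$ in $D(\mathbb R)$, where $y-g=o(|s|^p)$ a.s. Then*

$$(y_n,z_n)\xrightarrow{\mathcal L}(y,T^k(y))\quad\text{in }D(\mathbb R)\times C^{k-1}(\mathbb R)$$

*if and only if Assumption C4 holds. In that case $z_n^{(k)}(0)$ converges jointly to $T^k(y)^{(k)}(0)$, provided $T^k(y)^{(k)}$ is a.s. continuous at $0$.*

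PROOF. Assume C4. By Lemma A.5, for all $\varepsilon,\eta>0$ there is a $\rho$ such that, for large $n$,

$$P\big(|z_n^\circ-g|_R\le\varepsilon R^p\text{ for all }\rho\le R\le L_n\big)\ge1-\eta.$$

By Lemma A.1, $z_n^\circ$ is therefore tight. Regard $z_n(0)$ as an element of $[-\infty,\infty]$, and take a subsequence along which $(y_n,z_n^\circ,z_n(0))$ converges in law, to $(y,z,c_0)$ say. Then $z-g=o(|s|^p)$ a.s., so $z$ has infinitely many knots.

Pass to a.s. convergent versions. These are still fits, since being a fit on a given interval is a Borel property; see the proof of Lemma A.2. By Lemma A.2(b), $c_0$ is finite and $z+c_0$ is a fit of $y$. Proposition 1(ii) identifies it as $T^k(y)$. Lemma A.1 handles the derivatives.

Conversely, assume the convergence and take a.s. convergent versions. If $L_n\to\infty$ slowly enough, then with probability tending to one

$$|z_n-T^k(y)|_{L_n}\le1,\qquad |y_n-g|_R\le1+|y-g|_{R+1}\quad(1\le R\le L_n).$$

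Since $y-g$ and $T^k(y)-g$ are $o(|s|^p)$, (7) follows. □

NOTE 1. The last argument shows that the first half of (7) always holds for slowly growing $L_n$. For $z_n=T^k_{J_n}(y_n)$, the second half then follows from (5) as soon as C2 holds and $\|\tilde v_n\|=O_P(1)$.

One may instead let $L_nd_n\to0$ slowly. For a fixed trend with $x_b(t_0+u)=l(t_0+u)+g(u)+o(|u|^p)$ and $a_n=d_n^p$, the second half of (7) then only requires uniform consistency of the fit near $t_0$, with no rate.

NOTE 2. Let $k=1$ and $g=A|s|^p$. Assumptions A1, A2 and A5 of [1] imply the hypotheses on $y_n$ and $y$ in Theorem 4. Adding their A3 and A4, with the second half of A4 read as the mirror image of the first, gives joint convergence by Lemma A.3 and Theorem A.1 of [1]. So their conditions imply C4.

Under C4, with probability close to one for large $c$ and $n$, $z_n$ has knots in both $(-c,0)$ and $(0,c)$. Between these knots it coincides with the minorant of $y_n$ on $[-c,c]$. Hence their A6 can replace the continuity proviso in Theorem 4, and (2) is a special case of that theorem.

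The proviso is often automatic.

PROPOSITION 2. *Let $z$ be the limit in Theorem 2, or in Theorem 4 with $y=g+\tilde v$. Suppose $\tilde v(0)=0$ and $\tilde v$ has stationary increments. Then $z^{(k)}$ is a.s. continuous at $0$ in each of the following cases:*

(i) *$k=1$ and $g$ is differentiable at $0$;*

(ii) *$k\ge1$ and $g=As^{k+1}$ with $A>0$.*

*In case* (ii), *$z'(0)$ is nondegenerate unless $\tilde v$ is a nonrandom linear function.*

**3. Regression.** Let $k\ge2$, $t_i=i/n$ and

$$Y_i=m_n(t_i)+\varepsilon_i,\qquad i=0,\dots,n,$$

where $m_n$ is continuous and $k$-convex on $[0,1]$, and $|m_n|\le K$. Let $\hat m_n$ be a measurable choice of $k$-convex spline minimizing $\sum_i(Y_i-f(t_i))^2$ over all continuous $k$-convex $f$. Its existence is shown in Lemma B.2. For $k=2$ this is ordinary convex regression.

Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be stationary. Put $S_0=0$, $S_i-S_{i-1}=\varepsilon_i$ and $M_n=\max_{|i|\le n}|S_i|$.

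ASSUMPTION C5 (Errors). For a sequence $\sigma_n$, regularly varying with index $\beta\in(0,1)$, we have $S_{\lfloor n\cdot\rfloor}/\sigma_n\xrightarrow{\mathcal L}w$ in $D(\mathbb R)$. For some $q\ge1$, $EM_n^q=O(\sigma_n^q)$.

Three standard cases with centered errors are covered.

(i) *Weak dependence.* The errors are ergodic and square integrable, with positive long-run variance and $\sum_nn^{-3/2}\|E(S_n\mid\varepsilon_i,i\le0)\|_2<\infty$. Then $w$ is Brownian motion, $\beta=1/2$ and $q=2$; see [16].

(ii) *Long range dependence.* The errors are a square integrable function, of Hermite rank $r$, of a stationary Gaussian sequence whose covariance is regularly varying with index $-d$, where $0<rd<1$. Then $w$ is a Hermite process and $\beta=1-rd/2$; see [20]. Since $\beta>1/2$, dyadic chaining gives $q=2$.

(iii) *Heavy tails.* The errors are i.i.d., in the domain of attraction of a stable law of index $\alpha\in(1,2)$. Then $w$ is a stable Lévy process and $\beta=1/\alpha$. Doob's inequality gives any $q\in(1,\alpha)$.

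Fix $t_0\in(0,1)$. Take integers $N=N_n\to\infty$ with $d_n=N/n\to0$, and polynomials $\pi_n$ of degree less than $k$. Put $b_n=\sigma_N/N$ and

$$\gamma_n(s)=\frac{(m_n-\pi_n)(t_0+sd_n)}{b_n},\qquad g_n(s)=\int_0^s\gamma_n,\qquad \xi_n=\Big(\frac{d_n^j}{b_n}(\hat m_n-\pi_n)^{(j)}(t_0)\Big)_{j=0}^{k-2}.$$

THEOREM 5. *Suppose Assumption C5 holds.*

(a) *If $\gamma_n\to\gamma$ locally uniformly and $g(s)=\int_0^s\gamma$, then*

$$\xi_n\xrightarrow{\mathcal L}\big(U(g,w)^{(j+1)}(0)\big)_{j=0}^{k-2},$$

*and the moments of order less than $q$ converge.*

(b) *If $w$ is continuous and merely $\sup_n|\gamma_n|_1<\infty$, then the bounded Lipschitz distance between the laws of $\xi_n$ and $\big(T^k_{J_n}(g_n+w)^{(j+1)}(0)\big)_{j=0}^{k-2}$ tends to zero.*

PROOF. Use the scheme of Section 2 with $a_n=d_nb_n=\sigma_N/n$ and

$$x_{b,n}(t)=\int_0^tm_n,\qquad v_n(t)=n^{-1}S_{\min(\lfloor nt\rfloor,n-1)}.$$

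By Lemma B.1, C1 and C3 hold with $\tilde v=w$, and $\|\tilde v_n\|$ is bounded in $L^q$. By Lemma B.2,

$$b_n^{-1}(\hat m_n-\pi_n)(t_0+sd_n)=T^k_{J_n}(g_n+\tilde v_n+\tilde r_n)'(s),\qquad E\|\tilde r_n\|^q\to0.$$

By (6), $\xi_n$ is bounded in $L^q$, and deleting $\tilde r_n$ changes it by $o_P(1)$. Now apply Theorem 2 for (a) and Theorem 3(b) for (b). □

NOTE 3. Part (b) applies to every fixed $m$ that is not a polynomial of degree less than $k$ near $t_0$. Take the largest $N$ for which $[t_0-N/n,t_0+N/n]\subset[0,1]$ and $m$ is within $\sigma_N/N$ of such a polynomial on this interval. Then $N\to\infty$ because $m$ is locally Lipschitz, and $N/n\to0$ because $\sigma_N/N\to0$.

**4. Self similarity and rates of convergence.** Suppose

$$m(t_0+u)=\pi(u)+\gamma(u)+o(|u|^\nu),$$

where $\deg\pi<k$ and $\gamma$ is positively homogeneous of degree $\nu>0$. Choose $N$ with $\sigma_N/N\sim(N/n)^\nu$. Then Theorem 5(a) applies and, up to slowly varying factors,

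$$d_n=n^{-(1-\beta)/(\nu+1-\beta)},\qquad b_n=d_n^\nu.$$

Table 1 gives $b_n$ for convex regression. When $m''(t_0)>0$, the limit is nondegenerate by Proposition 2, so the rates in that column are exact.

TABLE 1. *The normalization $b_n$ of $\hat m_n(t_0)-m(t_0)$ for $k=2$*

| Errors | $m''(t_0)>0$ ($\nu=2$) | Kink at $t_0$ ($\nu=1$) |
|---|---|---|
| Weakly dependent | $n^{-2/5}$ | $n^{-1/3}$ |
| Long range dependent | $n^{-2rd/(4+rd)}$ | $n^{-rd/(2+rd)}$ |
| Heavy tailed | $n^{-2(\alpha-1)/(3\alpha-1)}$ | $n^{-(\alpha-1)/(2\alpha-1)}$ |

Thus convex regression attains, with no bandwidth, the long range dependent rate that Theorem 4 of [1] obtains for a convexified kernel estimator.

**5. Concluding remarks.** Our constants inherit their dependence on $k$ from Shadrin's theorem and are not explicit. For $k\ge2$, we have verified continuity of the highest derivative at $0$ only for the drift $As^{k+1}$. The lower derivatives, which include the estimator itself, need no such condition. Theorems 2–4 also accept empirical processes as input, but we have not checked their assumptions for particular dependent samples, and we have not treated maximum likelihood.

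## APPENDIX A: PROOFS OF RESULTS IN SECTION 2

LEMMA A.1. *Let $m\ge1$, let $z^{(m)}\ge0$ on an open interval $I$, and let $I'\subset I$ be compact. Then the mass $z^{(m)}(I')$ and $\sup_{I'}|z^{(j)}|$, $j<m$, are at most $C(m,I,I')\int_I|z|$.*

*Consequently, locally bounded sequences in $\mathcal G$ are relatively compact in $C^{k-1}$. If $z_n\to z$ locally uniformly, then $z_n^{(k)}\to z^{(k)}$ at continuity points of $z^{(k)}$, and each knot of $z$ is a limit of knots of $z_n$.*

PROOF. Take a smooth cutoff $\varphi\ge0$ equal to $1$ on an interval $I''$ containing $I'$ in its interior. Then $z^{(m)}(I'')\le\int|z\varphi^{(m)}|$. On $I''$, $z$ is an $m$-fold integral of this measure plus a polynomial of degree less than $m$, and the polynomial is controlled by its $L^1$ norm. The remaining claims follow from the Arzelà–Ascoli theorem, the monotonicity of $z_n^{(k)}$ and the vague convergence $\mu_{z_n}\to\mu_z$. □

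PROOF OF THEOREM 1. *Step 1: linear projections.* Let a finite set $A$ divide $J$ into consecutive intervals $I_i$. Let $\mathcal S_A$ be the span of the polynomials of degree less than $k$ and the $h_u$, $u\in A$. Let $\mathcal K$ be the kernel of the orthogonal projection of $L^2(J)$ onto $\mathcal S_A$. Lemma 2.1 of [15] states that

$$|\mathcal K(t,u)|\le C\theta^{|i-j|}/|I_{ij}|,\qquad t\in I_i,\ u\in I_j,\tag{8}$$

where $I_{ij}$ is the convex hull of $I_i\cup I_j$, and $C$ and $\theta<1$ depend only on $k$.

Put $P_Av(t)=\int\mathcal K(t,\cdot)\,dv$ and $Z_Av(t)=v(a)+\int_a^tP_Av$. If $f$ is a polynomial of degree less than $k$ on each $I_j$, then $f1_{I_j}$ has variation at most $C\sup_{I_j}|f|$. Therefore

$$\Big|\int f\,dv\Big|\le C\sum_j\sup_{I_j}|f|\,\sup_{\bar I_j}|v|.\tag{9}$$

Combining (8) and (9),

$$|v(u)|\le\kappa|u-t|\ \text{ for all }u\quad\Longrightarrow\quad|P_Av(t)|\le C\kappa.\tag{10}$$

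Next, $\int_a^tP_Av=\int\varphi_t\,dv$, where $\varphi_t(u)=\int_a^t\mathcal K(u,s)\,ds$. Let $t\in I_i$. For $j\ge i$, (8) gives $|\varphi_t|\le C\theta^{j-i}$ on $I_j$. For $j<i$, we use $1-\varphi_t(u)=\int_t^b\mathcal K(u,s)\,ds$ and get $|1-\varphi_t|\le C\theta^{i-j}$ on $I_j$. Applying (9) to $\varphi_t$ minus the indicator of $\bigcup_{j<i}I_j$ yields

$$\sup|Z_Av|\le C\sup|v|.\tag{11}$$

Now suppose $|v(u)|\le\kappa(\rho+|u-t|)$ for all $u$. Fix $s$ and put $R=\rho+|s-t|$. Write $v=v_1+v_2$, where $v_1=v1_{\{|u-t|\le2R\}}$. Then $|v_1|\le3\kappa R$. Also $|v_2(u)|\le3\kappa|u-t'|$ for every $t'$ between $t$ and $s$. Using (11) for $v_1$ and (10) for $v_2$,

$$|Z_Av(s)-Z_Av(t)|\le C\kappa(\rho+|s-t|).\tag{12}$$

*Step 2: the cone.* Fix a dyadic partition, and let $f(\lambda)$ be the minimizer for $x+\lambda v$, $0\le\lambda\le1$. It is a metric projection onto a finite-dimensional polyhedral cone, so it is continuous in $\lambda$. If $A$ is its set of knots, it minimizes $Q_{x+\lambda v}$ over $\mathcal S_A$, so $f(\lambda)=P_Ax+\lambda P_Av$.

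Only finitely many such affine functions of $\lambda$ occur, and two distinct ones agree at most once. Thus $f(\lambda)$ is piecewise affine, and $f(1)-f(0)$ is a convex combination of the $P_Av$. By (11) and (12), the maps $x\mapsto z_{[j]}$ satisfy (4) and (5) uniformly in $j$. These inequalities pass to the limit. They also show that the domain of $T_J^k$ is closed under uniform convergence.

*Step 3: existence.* The cones are nested, so for $i<j$,

$$\tfrac12\int(f_{[i]}-f_{[j]})^2\le Q_x(f_{[i]})-Q_x(f_{[j]}).$$

Hence $f_{[j]}$ converges in $L^2$ if $Q_x$ is bounded below. By Lemma A.1 this is so for step functions with jumps in $(a,b)$, and these are uniformly dense in $D(J)$.

Every $x\in\mathcal G(J)$ is a uniform limit of primitives of $k$-convex splines with dyadic knots: dilate slightly to make $\mu_x$ finite, and then discretize $\mu_x$. These primitives are fixed by $T_J^k$, and hence so is $x$.

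*Step 4: the fit property.* Optimality gives $z_{[j]}(b)=x(b)$. It also shows that $H_j(u)=\int h_u\,d(z_{[j]}-x)$ is nonnegative at the interior partition points and zero at the knots of $z_{[j]}$. For $k=1$, $H_j=x-z_{[j]}$. For $k\ge2$,

$$H_j(u)=\int_u^b\frac{(t-u)^{k-2}}{(k-2)!}\,(x-z_{[j]})(t)\,dt.$$

So $H_j$ converges uniformly, and the limit is nonnegative by right continuity. By Lemma A.1, its lower semicontinuous version vanishes at the knots of $T_J^k(x)$, and it satisfies (3).

For $k=1$, $T_J^1(x)$ is thus a convex minorant that meets $x$ at the endpoints, meets $x_*$ at its knots, and is affine elsewhere. It is therefore the greatest one. □

LEMMA A.2. *Let $z_n$ be fits of $y_n$ on intervals exhausting $\mathbb R$, and let $y_n\to y$ in $D(\mathbb R)$.*

(a) *Suppose $z_n\to z$ locally uniformly. Then either $z$ is a fit of $y$, or some nonzero polynomial $P\ge0$ of degree at most $k-2$ vanishes at all knots of $z$.*

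(b) *Suppose $z_n^\circ\to z$ locally uniformly and $z$ has at least $k$ knots. Then $z_n(0)$ converges to a finite $c_0$, which is the unique constant making $z+c_0$ a fit of $y$.*

PROOF. (a) For $k=1$, we have $z\le y$ at continuity points of $y$, and hence $z\le y_*$. If knots $s_n$ of $z_n$ tend to $s$, then $z(s)=\lim(y_n)_*(s_n)\ge y_*(s)$. So $z$ is a fit.

For $k\ge2$, the residual is $H_n=F_n+P_n$. Here $F_n$ is the $(k-1)$-fold integral from $0$ of $(-1)^{k-1}(y_n-z_n)$, and $\deg P_n\le k-2$. The $F_n$ converge locally uniformly. If $P_n$ has a convergent subsequence, the limit of $H_n$ along it is a residual for $(y,z)$, by Lemma A.1. Otherwise, divide $H_n$ by the norm of $P_n$; a subsequential limit is then the required $P$.

The same argument shows that, on a fixed interval, the pairs $(y,z)$ with $z$ a fit of $y$ form a countable union of closed sets, indexed by a bound on the polynomial. This is the Borel property used in Theorem 4.

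(b) Use $z_n^\circ$ in the definition of $F_n$, with $F_n=(y_n)_*-z_n^\circ$ if $k=1$. Now $\deg P_n\le k-1$ and $P_n^{(k-1)}=(-1)^kz_n(0)$. We have $P_n=-F_n$ at $k$ knots of $z_n$ converging to distinct knots of $z$. So $P_n$, and with it $z_n(0)$, is bounded.

By (a), each limit point $c_0$ of $z_n(0)$ makes $z+c_0$ a fit. The residuals for two such constants differ by a polynomial of degree less than $k$ with $k$ zeros. Hence the constants agree. □

LEMMA A.3. *Let $z_1,z_2$ be fits of the same function on $\mathbb R$.*

(a) *If $z_1-z_2$ is bounded, then $z_1^\circ=z_2^\circ$.*

(b) *For each power drift $g$ there is an $\varepsilon_0>0$ with the following property. If $|z_i^\circ-g|_R\le\varepsilon_0R^p$ for $i=1,2$ and all large $R$, then $z_1=z_2$. Moreover, any $z\in\mathcal G(\mathbb R)$ satisfying this bound has infinitely many knots.*

PROOF. Let $\psi=H_1-H_2$ be the difference of the residuals. Then

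$$\psi^{(k-1)}=(-1)^k(z_1-z_2),\qquad(-1)^k\psi^{(2k)}=\mu_{z_1}-\mu_{z_2}.$$

Also $\psi\le0$ at the knots of $z_1$, and $\psi\ge0$ at those of $z_2$. So for every smooth, compactly supported $\varphi\ge0$,

$$\int(\varphi\psi)^{(k)}\psi^{(k)}=\int\varphi\psi\,d(\mu_{z_1}-\mu_{z_2})\le0.$$

The equality follows by mollifying $\varphi\psi$.

Take $\varphi=\chi(\cdot/R)^{2k}$, where $0\le\chi\le1$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $|\varphi^{(i)}|\le CR^{-i}\varphi^{1/2}$ for $i\le k$. Leibniz' rule and the Cauchy–Schwarz inequality give

$$E(R):=\int_{-R}^R(z_1'-z_2')^2\le C\sum_{j<k}R^{2(j-k)}\int_{-2R}^{2R}(\psi^{(j)})^2.\tag{13}$$

(a) Here $|\psi^{(j)}|_R=O(R^{k-1-j})$. So $E(R)=O(1/R)$, and $E\equiv0$ because $E$ is nondecreasing.

(b) Let $0<\eta<1/(2k)$. On subintervals of $[-2,2]$ of length $\eta$, the uniform distance from $g$ to the polynomials of degree at most $k$ has a positive minimum. Choose $2^p\varepsilon_0$ smaller than this minimum. By homogeneity, for large $R$, every open subinterval of $(-2R,2R)$ of length $\eta R$ contains a knot of each $z_i$. It therefore contains a zero of $\psi$.

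By Rolle's theorem, each $\psi^{(j)}$, $j<k$, has a zero in every subinterval of length $k\eta R$. Poincaré's inequality gives $\|\psi^{(j)}\|_2\le2k\eta R\,\|\psi^{(j+1)}\|_2$ in $L^2(-2R,2R)$. So (13) becomes

$$E(R)\le C\eta^2E(2R).$$

Fix $\eta$ with $C\eta^2\le2^{-2p}$. Lemma A.1 and scaling give $E(R)=O(R^{2p-1})$, so iteration yields $E\equiv0$. Thus $\psi$ is a polynomial with infinitely many zeros. Hence $\psi=0$ and $z_1=z_2$. □

LEMMA A.4. *Let compact intervals $I_n$ exhaust $\mathbb R$, and let $g_n\in\mathcal G(I_n)$ converge locally uniformly to $g$. Let $v_n\to v$ in $D(\mathbb R)$, with all $v_n$ vanishing outside one compact set. Then $T^k_{I_n}(g_n+v_n)^\circ$ converges locally uniformly, and the limit depends only on $g$ and $v$.*

PROOF. By (4), $T^k_{I_n}(g_n+v_n)-g_n$ is uniformly bounded. By Lemma A.1 it suffices to show that, for any subsequential limit $z$ of $T^k_{I_n}(g_n+v_n)$, $z^\circ$ is determined by $g$ and $v$.

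Since $z-g$ is bounded, for any polynomial $\pi$ of degree less than $k$,

$$\int\pi\chi(\cdot/R)\,d(\mu_z-\mu_g)=(-1)^{k+1}\int(z-g)\,\big(\pi\chi(\cdot/R)\big)^{(k+1)}=O(1/R).\tag{14}$$

In particular, a polynomial $P\ge0$ of degree at most $k-2$ vanishes on $\operatorname{supp}\mu_z$ if and only if it vanishes on $\operatorname{supp}\mu_g$.

Suppose that a nonzero such $P$ vanishes on $\operatorname{supp}\mu_g$. Then both measures are carried by its at most $k-2$ zeros, and (14) with Lagrange polynomials gives $\mu_z=\mu_g$. So $z-g$ is a bounded polynomial, and $z^\circ=g^\circ$.

Otherwise, Lemma A.2(a) shows that $z$ is a fit of $g+v$. Since $z-g$ is bounded, Lemma A.3(a) determines $z^\circ$. □

LEMMA A.5. *Let $g$ be a power drift. For each $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $0<\rho\le L$, and let $z$ be a fit of $y$ on $(-L,L)$ with*

$$|y-g|_R\le\delta R^p\quad(\rho\le R\le L),\qquad|z^\circ-g|_L\le\delta L^p.$$

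*Then $|z^\circ-g|_R\le\varepsilon R^p$ for $\rho\le R\le L$.*

PROOF. We may assume $\varepsilon\le\varepsilon_0$. Suppose there are counterexamples with $\delta_n\to0$. Let $R_n$ be the largest $R\in[\rho_n,L_n]$ with $|z_n^\circ-g|_R=\varepsilon R^p$; it exists by continuity. Since $\varepsilon R_n^p\le\delta_nL_n^p$, we have $L_n/R_n\to\infty$.

Replace $y_n$ and $z_n$ by $R_n^{-p}y_n(R_n\cdot)$ and $R_n^{-p}z_n(R_n\cdot)$. Then $y_n\to g$ locally uniformly. By Lemma A.1, along a subsequence, $z_n^\circ\to z$, where

$$z(0)=0,\qquad|z-g|_1=\varepsilon,\qquad|z-g|_R\le\varepsilon R^p\quad(R\ge1).$$

This $z$ has infinitely many knots, so by Lemma A.2(b) some $z+c_0$ is a fit of $g$. But $g$ is a fit of itself, so Lemma A.3(b) gives $z+c_0=g$. Evaluating at $0$ gives $z=g$, a contradiction. □

PROOF OF PROPOSITION 1. (i) The inner limit exists by Lemma A.4. By (5), the inner limits for $c$ and $c'$ differ in $\|\cdot\|$ by at most $C\|v^c-v^{c'}\|$. This tends to zero as $c,c'\to\infty$.

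(ii) Uniqueness is Lemma A.3(b). For existence, let $z_L=T^k_{[-L,L]}(g+(y-g)^{L/2})$. By (4), $|z_L^\circ-g|_L=o(L^p)$. By Lemma A.5, for each $\varepsilon$ there is a $\rho$ such that $|z_L^\circ-g|_R\le\varepsilon R^p$ for $\rho\le R\le L$ and all large $L$. Lemmas A.1 and A.2(b) now give a limit point that is a fit of $y$ with the required growth. By uniqueness $z_L\to T^k(y)$, which also shows that $T^k$ is measurable.

If $y-g=o(|s|)$, then $U(g,y-g)-g=O(|s|)$ by (5), so $U(g,y-g)$ has infinitely many knots. It is a limit of centered fits of functions converging to $y$. By Lemma A.2(b) and uniqueness, it equals $T^k(y)^\circ$. □

PROOF OF PROPOSITION 2. (i) We use an argument of Young [24] on one-sided derivatives. Call $t$ a *corner* of $v$ if there are rationals $\alpha_1<\alpha_2$ and $\eta>0$ with

$$v(t+s)\ge v_*(t)+\max(\alpha_1s,\alpha_2s),\qquad|s|<\eta.$$

Two corners $t<t'<t+\eta$ with the same parameters would give

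$$\alpha_2(t'-t)\le v_*(t')-v_*(t)\le\alpha_1(t'-t),$$

which is impossible. So the corners of $v$ are countable. The probability that $t$ is a corner of $\tilde v$ does not depend on $t$, and by Fubini's theorem it is zero.

If $z'$ jumps at $0$, then $0$ is a knot, and $z$ plus a constant is a fit of $g+\tilde v$; for Theorem 2 this follows from Lemma A.2(b). That fit touches $(g+\tilde v)_*$ at $0$. Since $g$ is differentiable at $0$, this makes $0$ a corner of $\tilde v$.

(ii) By Proposition 1 we may take $z=T^k(g+\tilde v)$. The function $g(\cdot+h)-g$ is a polynomial of degree at most $k$, so uniqueness gives

$$(z-g)(\cdot+h)-\tilde v(h)=T^k\big(g+\tilde v(\cdot+h)-\tilde v(h)\big)-g.$$

Hence $z'-g'$ is stationary. As $z^{(k)}$ has only countably many jumps, Fubini's theorem shows that it has a.s. none at $0$.

If $z'(0)=c$ a.s., then $z'-g'\equiv c$ and every point is a knot. The residual then vanishes identically, so $\tilde v(s)=cs$. □

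## APPENDIX B: PARTIAL SUMS AND THE DISCRETE DESIGN

We use the notation in the proof of Theorem 5 and assume C5. Constants may now depend on $t_0$ and on the law of the errors.

LEMMA B.1. *Assumptions C1 and C3 hold with $\tilde v=w$, and $\sup_nE\|\tilde v_n\|^q<\infty$.*

PROOF. On compact sets, by stationarity, $\tilde v_n$ has the law of $S_{\lfloor N\cdot+\eta_n\rfloor}/\sigma_N$ for some $\eta_n\in[0,1)$. This gives C1.

Fix $\beta'\in(\beta,1)$. By Potter's bound, for large $n$ and all $j\ge0$, the $L^q$ norm of $\sup_{2^j\le|s|\le2^{j+1}}|\tilde v_n(s)|/|s|$ is at most

$$C2^{-j}\sigma_{2^{j+2}N}/\sigma_N\le C2^{-j(1-\beta')}.$$

Also $|\tilde v_n|_1$ is bounded in $L^q$. Summing over $j$ proves the other two claims. □

LEMMA B.2. *For $n\ge k$, a minimizing spline $\hat m_n$ exists, and*

$$\int_0^\cdot\hat m_n=T^k_{[0,1]}(x_{b,n}+v_n+r_n),$$

*where $\tilde r_n(s)=(r_n(t_0+sd_n)-r_n(t_0))/a_n$ satisfies $E\|\tilde r_n\|^q\to0$.*

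PROOF. *Existence.* The $k$th differences of $(h_u(t_i))_i$ form a nonzero vector of nonnegative B-spline values, continuous in $u$. Its direction is constant for $u\in(0,t_1]$, and for $u\in[t_{n-1},1)$. Modulo polynomials, the value vectors of $k$-convex splines therefore form a cone generated by a compact set of nonzero nonnegative vectors. Such a cone is closed. By uniform approximation, it contains the value vector of every continuous $k$-convex function. So $\hat m_n$ exists.

*Representation.* Let $\lambda_n=n^{-1}\sum_i\delta_{t_i}$ and $Y(t_i)=Y_i$. Put $\hat x(0)=0$, and for $t>0$ let $\hat x(t)$ be the mass of $[0,t]$ under $\hat m_n\,dt+(Y-\hat m_n)\,d\lambda_n$. For every $k$-convex spline $f$, optimality of $\hat m_n$ gives

$$Q_{\hat x}(f)-Q_{\hat x}(\hat m_n)=\tfrac12\int(f-\hat m_n)^2+\int(f-\hat m_n)(\hat m_n-Y)\,d\lambda_n\ge\tfrac12\int(f-\hat m_n)^2.$$

Approximating $\hat m_n$ by dyadic splines shows that $T^k_{[0,1]}(\hat x)=\int_0^\cdot\hat m_n$. Put $r_n=\hat x-x_{b,n}-v_n$. Apart from the end terms $\varepsilon_0/n$ and $\varepsilon_n/n$, this is the primitive of $(\hat m_n-m_n)(dt-d\lambda_n)$.

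*Two facts on $k$-convex functions $f$.* First, $f$ has at most $k$ monotone pieces, so its variation on an interval is at most $2k\sup|f|$ there.

Second, $\sup_{[0,1]}|f|\le C\max_i|f(t_i)|$. To see this, surround $t$ by $k+1$ consecutive design points, and interpolate $f$ at the first $k$ and at the last $k$ of them. Divided differences of order $k$ are nonnegative, and the two nodal polynomials have opposite signs at $t$. So $f(t)$ lies between the two interpolants.

*The bound on $r_n$.* Let $e_i=(\hat m_n-m_n)(t_i)$. Optimality and summation by parts give

$$\max_ie_i^2\le\sum_ie_i^2\le\sum_ie_i\varepsilon_i\le C\big(\max_i|e_i|+K\big)M_n.$$

Hence $\sup|\hat m_n|\le C(K+M_n)$. The primitive of $dt-d\lambda_n$ is bounded by $1/n$, so integration by parts gives $\sup|r_n|\le C(K+M_n)/n$.

By (4), $\sup_t|\int_0^t\hat m_n|\le C(K+M_n/n)$. By Lemma A.1, the same bound holds for $|\hat m_n|$ on a fixed neighborhood of $t_0$. On that neighborhood, therefore, $|r_n-r_n(t_0)|\le C(K+M_n/n)/n$. Outside it, $|s|\ge1/(Cd_n)$. Altogether,

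$$\|\tilde r_n\|\le\frac{C(K+M_n/n)}{\sigma_N}+\frac{C(K+M_n)\,d_n}{\sigma_N}.$$

We have $\sigma_N\to\infty$ and $\sigma_n/n\to0$. By Potter's bound, $\sigma_nd_n/\sigma_N=(\sigma_n/n)/(\sigma_N/N)\to0$. So the right side tends to zero in $L^q$. □
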